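# The Price of the Optimizer's Curse: Selecting and Evaluating Data-Driven Decisions without a Holdout

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision computed from data tends to look better on those data than it really is. Information criteria correct this optimism for smooth problems, mainly so that one can choose among competing procedures. We determine how well that choice can be made for arbitrary procedures, each trained on all $n$ observations. For linear objectives with $d$ Gaussian coefficients, and for any bounded cost with $d$ scenarios and large $n$, the minimax regret against the best of $M$ procedures is
$$\min\{\sqrt d,\ d^{1/4}\sqrt{\log M}\}\big/\sqrt n$$
up to logarithmic factors in $d$. An explicit rule that treats the procedures as black boxes attains this rate. The lower bound holds for every rule and combines random codes with noise-sensitive secret sharing. We also show that evaluation is strictly harder than selection: in the Gaussian model, some procedures cannot be evaluated to better than order $d^{1/3}/\sqrt n$. For empirical optimization over any feasible set, one extra solve achieves that accuracy, and the exponent $1/3$ is optimal in third moment.

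## 1. Introduction

Consider minimizing $R(x):=\mathbb E_{\mathbb P^*}[h(x;\xi)]$ over $x\in\mathcal X$. The cost $h$ is known, and $\mathbb P^*$ is seen only through an i.i.d. sample $\mathcal D=(\xi_1,\dots,\xi_n)$. A *procedure* $\hat x$ maps the sample to a decision. Its in-sample cost $\hat A_o=n^{-1}\sum_i h(\hat x(\mathcal D);\xi_i)$ typically understates $R(\hat x(\mathcal D))$. This is the Optimizer's Curse (Smith and Winkler 2006).

Iyengar, Lam and Wang (2023) remove the leading term of this bias with their Optimizer's Information Criterion (OIC), which they propose as a tool for *decision selection*. Their analysis fixes the dimension and needs an asymptotically linear estimator and an invertible Hessian. It does not directly cover linear or integer programs, and it does not bound the loss from using the selected decision.

We study that loss. Given procedures $\hat x_1,\dots,\hat x_M$, a possibly randomized *selection rule* outputs an index $\hat J$. Its regret is
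$$\mathrm{Reg}:=\mathbb E\,R(\hat x_{\hat J}(\mathcal D))-\min_{j\le M}\mathbb E\,R(\hat x_j(\mathcal D)).\tag{1}$$

Both terms use the whole sample. A holdout competes only with procedures trained on fewer observations, and the difference can be of leading order when data are scarce (Gupta and Rusmevichientong 2021). We ask how small (1) can be when nothing is assumed about the procedures.

### 1.1. Contributions

In a $d$-dimensional data model, the curse can be as large as $d^{1/2}/\sqrt n$. Our results show how much of it can be avoided and how accurately it can be measured.

First, the minimax price of decision selection has exponent $1/4$ in $d$ (Theorem 1). The upper bound uses a rule that applies whenever one additional observation can be approximately simulated (Theorem 2). It needs no smoothness, convexity or stability. The lower bound shows that even two procedures can force the factor $d^{1/4}$, up to logarithms.

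Second, for linear objectives we estimate the realized cost of an empirical optimizer within $O(d^{1/3}/\sqrt n)$, for every feasible set. The exponent is sharp in third moment (Theorem 3).

Third, some procedures cannot be evaluated more accurately than order $d^{1/3}/\sqrt n$ (Theorem 4). The usual argument that bounds regret by twice the evaluation error therefore cannot give the optimal selection rate.

### 1.2. Comparison with Benchmark Approaches

| Approach | Restriction on problems and procedures | Guarantee |
|---|---|---|
| In-sample cost | None | Regret $O(\sqrt{d/n})$ |
| Holdout | None | Competes with a smaller training sample |
| OIC | Smooth, nondegenerate, fixed dimension | Bias $o(1/n)$ |
| Variance gradient correction | Affine plug-in policies, weakly coupled problems | Uniform evaluation |
| Theorem 1 | None | Regret $O(d^{1/4}\sqrt{\log M/n})$, optimal up to logarithms |

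Unlike OIC, our results restrict the data model. Theorem 1(c) shows that some restriction is necessary.

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines, and $\|\cdot\|$ is the Euclidean norm. All maps are measurable. We write
$$L=\log(eM),\qquad \psi(d,M)=\min\{\sqrt d,\ d^{1/4}\sqrt L\}.$$

## 2. Main Results

**Definition 1 (Data Models).** The set $\mathcal X$ is arbitrary in both models.

- **(G) Gaussian linear model.** Here $h(x;\xi)=a_0(x)+\xi^\top a(x)$ with $\|a(x)\|\le1$, and $\xi\sim N(\mu,I_d)$ with $\mu\in\mathbb R^d$ unknown. Procedures are arbitrary functions of the sample mean $\bar\xi$.
- **(F) Finite-scenario model.** Here $h$ takes values in $[0,1]$, and $\mathbb P^*$ is any distribution on $d$ points. Procedures are arbitrary functions of $\mathcal D$.

Model (G) includes linear and mixed-integer programs with uncertain objectives. A known covariance reduces to it by a change of variables. In model (F), the cost may be nonconvex and discontinuous.

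**Definition 2 (Minimax Regret).** In either model, let
$$\mathfrak R(n,d,M):=\sup_{\mathcal X,\,h,\,\hat x_1,\dots,\hat x_M}\ \inf_{\hat J}\ \sup_{\mathbb P^*}\ \mathrm{Reg}.$$
The rule may know the procedures completely and use unlimited computation.

**Theorem 1 (Price of Decision Selection).** *Let $M\ge2$.*

*(a) In model (G), for all $n,d\ge1$,*
$$\frac{c}{\log^4(ed)}\,\frac{\psi(d,M)}{\sqrt n}\le\mathfrak R(n,d,M)\le\frac{5\,\psi(d,M)}{\sqrt n}.$$

*(b) In model (F), $\mathfrak R(n,d,M)\le2\psi(d,M)/\sqrt n$ for all $n,d$. For $d\ge4$,*
$$\liminf_{n\to\infty}\sqrt n\,\mathfrak R(n,d,M)\ge\frac{c\,\psi(d,M)}{\log^4(ed)}.$$

*(c) In model (F), $\mathfrak R(n,d,M)\ge1/60$ whenever $d\ge2n(n+1)$.*

For fixed $M$, the regret thus vanishes when $d=o(n^2)$, whereas learning the distribution requires $d=o(n)$.

The upper bounds use *sample amplification* (Axelrod et al. 2020, 2024) in the following form.

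**Assumption 1 (Amplifier).** Let $V$ be an unobserved validation variable, independent of $\mathcal D$, and let $\mathsf P$ be the law of $(\mathcal D,V)$. There are a known randomized map $K:\mathcal D\mapsto(\mathcal D',V')$ and a known $\delta\in(0,1/2]$ such that the law $\mathsf Q$ of $(\mathcal D',V')$ satisfies $\chi^2(\mathsf Q\|\mathsf P)\le\delta^2$.

**Example 1.** Let $V$ be a fresh observation. Each map below creates $n+1$ points and splits off the last.

- (i) In model (F), duplicate a uniformly chosen observation and shuffle. This gives $\delta=\sqrt{2d}/n$.
- (ii) Suppose an estimator based on $\lfloor n/2\rfloor$ observations satisfies $\mathbb E\chi^2(\hat{\mathbb P}\|\mathbb P^*)\le\rho$. Insert one draw from $\hat{\mathbb P}$ at a uniform position among the remaining observations. This gives $\delta=\sqrt{2\rho/n}$.

**Definition 3 (Amplified Selection).** Fix $\eta>0$ and put $\ell_j(\mathcal D,V)=h(\hat x_j(\mathcal D);V)$.

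1. Draw $H$ with $\mathbb P(H=t)=\delta(1-\delta)^t$ for $t\ge0$.
2. Set $\mathcal D_0=\mathcal D$. For $t=1,\dots,H$, draw $(\mathcal D_t,V_t)$ from $K(\mathcal D_{t-1})$.
3. Let $w^{(H)}$ be uniform on $\{1,\dots,M\}$. For $t=H,\dots,1$, set
$$w_j^{(t-1)}=(1-\delta)\frac{w_j^{(t)}e^{-\eta\ell_j(\mathcal D_t,V_t)}}{\sum_iw_i^{(t)}e^{-\eta\ell_i(\mathcal D_t,V_t)}}+\frac\delta M.\tag{2}$$
4. Draw $\hat J$ from $w:=w^{(0)}$ and use $\hat x_{\hat J}(\mathcal D)$.

Each procedure is called fewer than $1/\delta$ additional times on average. In model (F), this is fewer calls than leave-one-out cross-validation makes.

**Theorem 2 (Full-Sample Oracle Inequality).** *Suppose $0\le h\le1$ and Assumption 1 holds with $V\sim\mathbb P^*$. For any $M$ procedures, amplified selection with $\eta=4\sqrt{\delta L}$ satisfies $\mathrm{Reg}\le\sqrt{\delta L}$.*

This also covers classes that cannot be learned. Suppose only that the density of $\mathbb P^*$ with respect to a known probability measure is at least $\beta>0$. Taking that measure as $\hat{\mathbb P}$ in Example 1(ii) gives regret at most $(2/(\beta n))^{1/4}\sqrt L$ for $n\ge8/\beta$.

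All the upper bounds for amplified selection follow from the next lemma.

**Lemma 1 (Guarantee at the Observed Sample).** *Under Assumption 1, for arbitrary real losses and every $k\le M$,*
$$\mathbb E\Big[-\eta\ell_k(\mathcal D,V)-\log\sum_jw_je^{-\eta\ell_j(\mathcal D,V)}\Big]\le2\delta L,$$
*where $V$ is independent of $(\mathcal D,w)$.*

### 2.1. Unpacking the Exponent

This subsection gives intuition. The proofs are in Appendices A and B.

The geometric horizon makes the law of $w$ a fixed point of "amplify, update, occasionally restart." A simulated validation point is nearly indistinguishable from a real one. A real update therefore cannot, on average, move much weight toward any procedure, so no procedure can be much better than the selected one. This argument applies at the observed sample size and avoids the averaging over smaller sample sizes used in online-to-batch conversion.

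For the lower bound, take $n=1$ and hide the index $J$ of the best procedure in $\mu$. Suitable procedures then force regret $\mathbb E\|\nabla\log\mathbb P(J\mid\bar\xi)\|$. A single random code makes the posterior change steeply, but only on a rare event.

We make steep changes typical. Split the coordinates into about $\sqrt d$ blocks, each carrying a share of $J$ and each decodable with probability about one half. Rotating the noise through an angle $\theta$ changes the status of a fraction of order $\theta$ of the blocks. A noise-sensitive rule for recovering $J$ reacts to a fraction of about $d^{-1/4}$. The log-posterior must then have gradient of about $d^{1/4}$.

## 3. From Selection to Evaluation

We now estimate the realized cost $R(\hat x(\bar\xi))$ in model (G). Call $\hat x$ an *optimizer* if
$$\hat x(z)\in\arg\min_{x\in\mathcal X}\{\tilde a_0(x)+z^\top a(x)\}\quad\text{for all }z,$$
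for some function $\tilde a_0$. This includes sample average approximation with any data-independent regularizer. Its optimism can be of order $\sqrt{d/n}$, as the unit ball with $\mu=0$ shows.

**Definition 4 (One-Solve Correction).** For an independent $G\sim N(0,I_d)$ and $\alpha\in(0,1/4]$, let
$$\hat\Theta_\alpha:=-\sqrt{1+1/\alpha}\;G^\top a\big(\hat x(\bar\xi+\sqrt{\alpha/n}\,G)\big).$$

**Theorem 3 (Evaluating an Optimizer).** *The following hold in model (G).*

*(a) For every optimizer and every $\mu$, the choice $\alpha=d^{-2/3}/4$ gives*
$$\mathbb E\big|\hat A_o+\hat\Theta_\alpha/\sqrt n-R(\hat x(\bar\xi))\big|\le Cd^{1/3}/\sqrt n.$$

*(b) An estimator $\hat A$ using $1+\lceil\log_4d\rceil$ extra solves satisfies, for every optimizer and every $\mu$,*
$$\big(\mathbb E|\hat A-R(\hat x(\bar\xi))|^3\big)^{1/3}\le Cd^{1/3}\log^{2/3}(ed)/\sqrt n.$$

*(c) There is an optimizer for which every estimator $\hat A$ satisfies*
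$$\sup_\mu\big(\mathbb E|\hat A-R(\hat x(\bar\xi))|^3\big)^{1/3}\ge cd^{1/3}/\sqrt n.$$

For general procedures, errors of this size occur with constant probability.

**Theorem 4 (Evaluation Is Harder than Selection).** *In model (G), there is a procedure for which every estimator $\hat A$ satisfies*
$$\sup_\mu\mathbb P\big(|\hat A-R(\hat x(\bar\xi))|\ge cd^{1/3}/\sqrt n\big)\ge c.$$

The proofs are in Appendix C.

## 4. Comparison with Existing Methods

### 4.1. Bias Correction for Linear Objectives

Ito et al. (2018), Gupta and Rusmevichientong (2021) and Gupta, Huang and Rusmevichientong (2024) debias linear objectives under Gaussian noise. The last paper introduces the variance gradient correction. For weakly coupled $\mathcal X\subseteq[0,1]^d$ and affine plug-in policies, it obtains uniform relative errors of order $d^{-1/3}$ or $d^{-1/4}$, depending on the coupling, up to logarithmic and complexity factors.

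On the same scale, with $n=1$, Theorem 1 gives regret per coordinate at most $5d^{-1/4}\sqrt L$ for every feasible set and any $M$ policies. Their results also cover infinite policy classes, which we do not treat.

Definition 4 belongs to the family of perturbation estimators that includes those of Breiman (1992), Ito et al. (2018) and Oliveira, Lei and Tibshirani (2024). The contribution of Theorem 3 is the rate for the realized cost over all feasible sets, together with its lower bound.

### 4.2. Aggregation and Sample Amplification

Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) aggregate projection or affine estimators under squared loss without sample splitting. Theorem 1 concerns optimization costs and unrestricted procedures, for which a dimension-free bound is impossible.

Gastpar et al. (2024) and Feldman, Kale, Raman, Talwar and Tewari (2026) show that evaluation can fail on domains of size of order $n^2$. Theorem 1(c) is the analogue for selection.

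Closest in method is Feldman, Kale, Majid and Talwar (2026), who apply sample amplification to estimating probabilities of data-dependent events. That is the evaluation problem for a zero-one cost. We do not claim the idea of using amplification in place of fresh data, nor an upper bound for evaluating general procedures. To our knowledge, the minimax selection rate and its separation from evaluation are new.

Update (2) is the fixed-share rule of Herbster and Warmuth (1998). Our lower bound combines three known tools:

- wiretap codes and soft covering (Wyner 1975, Hayashi 2006);
- secret sharing (Shamir 1979, Benaloh and Leichter 1990);
- the iterated majorities of Mossel and O'Donnell (2003).

### 4.3. Scope and Limitations

The bounds in Theorem 1 differ by logarithms, and the lower bound in part (b) is asymptotic in $n$. The hard procedures are artificial, so structured classes may admit smaller regret. Theorem 3 is sharp in third moment, but we have not determined the optimal exponent for the first or second moment. We also do not know whether Theorem 4 is tight.

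## Appendix A. Proofs of the Upper Bounds in Section 2

### A.1. Proof of Lemma 1

Let $v_j\propto w_je^{-\eta\ell_j(\mathcal D,V)}$ be normalized, and put $w^+=(1-\delta)v+\delta/M$. We must bound $\mathbb E\log(v_k/w_k)$. Write $\Phi(w)=-\log w_k$. Both $\Phi(w)$ and $\Phi(w^+)$ lie in $[0,\log(M/\delta)]$.

Given $H\ge1$, the variable $H-1$ has the original law of $H$. Hence $w^{(1)}$ is generated from $\mathcal D_1$ by the same kernel that generates $w$ from $\mathcal D$, and it is conditionally independent of $V_1$. Attaching this kernel to both $\mathsf P$ and $\mathsf Q$ preserves their $\chi^2$ divergence. Cauchy–Schwarz and $\Phi\ge0$ give
$$\mathbb E\Phi(w)\le\delta\log M+\mathbb E\Phi(w^+)+\delta\big(\mathbb E\Phi(w^+)^2\big)^{1/2}.$$

Put $u=\mathbb E[1/(Mw_k^+)]$. Since $y\mapsto\log^2(ey)$ is concave on $[1,\infty)$,
$$\big(\mathbb E\Phi(w^+)^2\big)^{1/2}\le\log(eMu)\le\log M+u.$$

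Finally, $(1-\delta)v_k=w_k^+\big(1-\delta/(Mw_k^+)\big)$ and $\delta\le1/2$ imply
$$\log v_k\le-\Phi(w^+)-\frac{\delta}{Mw_k^+}+2\delta.$$

Combining the three displays cancels $\delta u$ and leaves $\mathbb E\log(v_k/w_k)\le2\delta\log M+2\delta$. ∎

### A.2. Proof of Theorem 2

Hoeffding's lemma gives $\log\sum_jw_je^{-\eta\ell_j}\le-\eta\sum_jw_j\ell_j+\eta^2/8$. Also $\mathbb E[\ell_j\mid\mathcal D,w]=R(\hat x_j(\mathcal D))$. Lemma 1 therefore yields
$$\mathrm{Reg}\le\eta/8+2\delta L/\eta=\sqrt{\delta L}.\qquad∎$$

### A.3. Example 1 and Model (F)

In Example 1(i), let $p$ be the probability mass function. The likelihood ratio against $n+1$ independent observations is
$$\binom{n+1}{2}^{-1}\sum_{i<j}\frac{\mathbf 1\{\xi_i=\xi_j\}}{p(\xi_i)}.$$
Each summand has conditional mean one given either argument, so the summands are uncorrelated. Each has variance at most $d-1$. Hence $\chi^2\le2d/n^2$.

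In Example 1(ii), condition on the observations used to build $\hat{\mathbb P}$. The likelihood ratio is then an average of at least $n/2$ independent terms, each with mean one and variance $\chi^2(\hat{\mathbb P}\|\mathbb P^*)$. Hence $\chi^2\le2\rho/n$.

If $\sqrt{2d}/n\le1/2$, Theorem 2 gives regret at most $2d^{1/4}\sqrt{L/n}$ in model (F). Otherwise this bound exceeds one and holds trivially. Selecting by in-sample cost gives regret at most $\mathbb E\|\hat p-p\|_1\le\sqrt{d/n}$, where $\hat p$ is the empirical distribution. This proves the upper bound in Theorem 1(b). ∎

### A.4. Model (G)

Multiplying $\bar\xi$, $\mu$ and all costs by $\sqrt n$ reduces the model to $n=1$. We use this normalization in all remaining Gaussian proofs and write $Z=\mu+W$, with $W\sim N(0,I_d)$. By sufficiency, access to the full sample amounts only to extra randomization.

Every in-sample cost is within $\|W\|$ of the true cost. Selecting by in-sample cost therefore has regret at most $2\sqrt d$. It remains to prove the bound $5d^{1/4}\sqrt L$.

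**Step 1: The amplifier.** Let $\alpha=1/(4d)$ and $V\sim N(\mu,I_d/\alpha)$. With $G$ standard Gaussian, define
$$K(Z)=\Big(Z+\sqrt{\tfrac{\alpha}{1+\alpha}}\,G,\ \ Z-\tfrac{1}{\sqrt{\alpha(1+\alpha)}}\,G\Big).$$
If the input had law $N(\mu,I_d/(1+\alpha))$, the output would have exactly the law of $(Z,V)$. By data processing,
$$\chi^2(\mathsf Q\|\mathsf P)\le(1-\alpha^2)^{-d/2}-1\le d\alpha^2.$$
Thus Assumption 1 holds with $\delta=1/(4\sqrt d)$.

**Step 2: Screening.** At each input, replace any candidate whose in-sample cost exceeds the smallest by more than $2\sqrt d$ with the in-sample best candidate. Selecting a modified procedure still selects one of the original decisions.

Screening increases each procedure's expected cost by at most $2\mathbb E(\|W\|-\sqrt d)_+\le2$. Afterwards the true costs $R_j$ lie in an interval of length $\Delta=2\sqrt d+2\|W\|$, and $\mathbb E\Delta^2\le16d$.

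**Step 3: The regret.** Apply Definition 3 to the modified procedures. Jensen's inequality, the Gaussian moment generating function and Hoeffding's lemma give
$$\mathbb E_V\log\sum_jw_je^{-\eta\ell_j}\le\log\sum_jw_je^{-\eta R_j}+2d\eta^2\le-\eta\sum_jw_jR_j+\frac{\eta^2\Delta^2}{8}+2d\eta^2.$$
Lemma 1 yields $\mathrm{Reg}\le2+4d\eta+L/(2\sqrt d\,\eta)$. The choice $\eta^2=L/(8d^{3/2})$ gives
$$\mathrm{Reg}\le2+\sqrt8\,d^{1/4}\sqrt L\le5d^{1/4}\sqrt L.\qquad∎$$

## Appendix B. Proofs of the Lower Bounds in Section 2

### B.1. Reduction to a Posterior Gradient

Take a finitely supported prior on $(J,\mu)$, where $J$ has at most $M$ values. Put $\bar\mu(z)=\mathbb E[\mu\mid Z=z]$ and $\bar\mu_j(z)=\mathbb E[\mu\mid Z=z,J=j]$. Differentiating the Gaussian mixture densities gives
$$\nabla_z\log\mathbb P(J=j\mid Z=z)=\bar\mu_j(z)-\bar\mu(z).\tag{3}$$
Let $S(d,M)$ be the supremum of $\mathbb E\|\bar\mu_J(Z)-\bar\mu(Z)\|$ over such priors. It is nondecreasing in both arguments, and $S(1,2)>0$.

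**Lemma B.1.** *In model (G), $\mathfrak R(1,d,M)\ge S(d,M)$. Moreover, $S(d,M^l)\le l\,S(d,M)$ for every integer $l\ge1$.*

*Proof.* Let decisions be pairs $(a_0,a)$ with $\|a\|\le1$. Procedure $j$ returns
$$a=-\frac{\bar\mu_j-\bar\mu}{\|\bar\mu_j-\bar\mu\|},\qquad a_0=-\bar\mu^\top a,$$
with $a=0$ if the denominator vanishes. Every candidate has posterior mean cost zero, so every selection rule has average cost zero. The prior average of the benchmark in (1) is at most the average cost of procedure $J$, which is $-\mathbb E\|\bar\mu_J-\bar\mu\|$. This proves the first claim.

For the second, write $J=(J_1,\dots,J_l)$ and reveal the components in order. Conditional on $J_1,\dots,J_{i-1}$, the pair $(J_i,\mu)$ has an admissible prior. Revealing $J_i$ therefore moves the posterior mean by at most $S(d,M)$ in expected norm. Sum over $i$. ∎

### B.2. A Noise-Sensitive Recovery Rule

For $f:\{0,1\}^m\to\{0,1\}$, let $\mathrm{NS}_\epsilon(f)$ be the probability that $f$ changes when the bits of a uniform input are flipped independently with probability $\epsilon$. The next lemma is a version of the Mossel–O'Donnell construction.

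**Lemma B.2.** *For every integer $k\ge1$, there is a read-once formula $f$ of odd-arity majority gates, with $m\le k^2\log^4(ek)$ inputs, such that $\mathrm{NS}_\epsilon(f)\ge1/100$ for all $\epsilon\in[0.4/k,1]$.*

*Proof.* In $\pm1$ notation, such formulas are odd functions. They are therefore balanced, and their Fourier expansions show that $\mathrm{NS}_\epsilon$ is nondecreasing on $[0,1]$.

Suppose $\epsilon\le1/100$, and let $t$ be the largest odd integer at most $1/\epsilon$. Then $t\epsilon\ge0.98$. A given input of a majority of $t$ bits is pivotal with probability at least $(2t)^{-1/2}$. Considering exactly one flip gives
$$\mathrm{NS}_\epsilon(\mathrm{Maj}_t)\ge\frac{t\epsilon(1-\epsilon)^{t-1}}{\sqrt{2t}}\ge\frac{\sqrt{0.98\,\epsilon}}{e\sqrt2}\ge\frac{\sqrt\epsilon}{4}.$$

Set $\epsilon_0=0.4/k$ and $\epsilon_{i+1}=\sqrt{\epsilon_i}/4$. Stop at the first $l$ with $\epsilon_l>1/100$. In layer $i<l$, counted from the inputs, use the arity associated with $\epsilon_i$. Gates in a layer have disjoint inputs, so induction gives the sensitivity bound.

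If $l=0$, take $m=1$. Otherwise $16\epsilon_i=(16\epsilon_0)^{2^{-i}}$ and $\epsilon_{l-1}\le1/100$ imply $2^l\le2\log k$. Hence
$$m\le\prod_{i<l}\epsilon_i^{-1}\le16^l(16\epsilon_0)^{-2}\le k^2\log^4k.\qquad∎$$

Let $q>m$ be a power of two. Share a secret $J\in\mathbb F_q$ down this formula as follows. A gate of arity $t$ draws a uniform polynomial of degree at most $(t-1)/2$ whose constant term is the value it received. It passes the values at $t$ distinct nonzero points to its children.

By Shamir's scheme and induction over the formula, the leaf shares $s_1,\dots,s_m\in\mathbb F_q$ have two properties:

- If $f(y)=1$, then $(s_i:y_i=1)$ determines $J$.
- If $f(y)=0$, then the law of $(s_i:y_i=1)$ does not depend on $J$.

### B.3. Encoding the Shares

Let $b$ be even and $N=2^{b/2}$. Let $\varphi$ and $\bar\varphi$ be the densities of $N(0,I_b)$ and $N(0,2I_b)$. Define
$$T(u,z)=\tfrac14\|z\|^2-\tfrac12\|z-u\|^2.$$
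Then, for $u\sim N(0,I_b)$ and fixed $z$,
$$\varphi(z-u)=Ne^{T(u,z)}\bar\varphi(z),\qquad \mathbb Ee^{T(u,z)}=1/N.\tag{4}$$

**Lemma B.3.** *There are positive constants $b_0,r_1,c_1$ with the following property. Let $k,m$ be as in Lemma B.2. If $b\ge b_0$ is even, $r\ge r_1$ is an integer, $2^r>m$ and $r\sqrt{m/b}\le c_1$, then $S(mb,2^r)\ge c\,rk$.*

*Proof.* Put $q=2^r$ and $\tau=4\log q$. For each block $i\le m$ and each $s\in\mathbb F_q$, draw a codebook of $N$ standard Gaussian vectors in $\mathbb R^b$. All codewords are independent.

Given the codebooks, define a prior as follows. Draw $J$ uniformly from $\mathbb F_q$, share it, and choose $\mu_i$ uniformly from codebook $(i,s_i)$. Let $\mu=(\mu_1,\dots,\mu_m)$.

Posteriors below are conditional on the codebooks. All other probabilities also average over them. Under this averaging, $\mu$ is standard Gaussian and the variables $T_i=T(\mu_i,Z_i)$ are i.i.d. Write $F(z)=-\log\mathbb P(J\mid Z=z)$, evaluated at the true $J$, and define
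$$E_+=\{f((\mathbf 1\{T_i>\tau\})_i)=1\},\qquad E_-=\{f((\mathbf 1\{T_i\ge-\tau\})_i)=0\}.$$

**Step 1: One of these events usually occurs.** We have
$$T_i=\tfrac14\big(\|\mu_i\|^2+2\mu_i^\top W_i-\|W_i\|^2\big).$$
An orthogonal change of variables shows that $T_i$ has the law of $G^\top G'/\sqrt2$, with $G,G'$ independent standard Gaussian vectors. It is therefore symmetric, with density at most $C/\sqrt b$.

Put $\beta=\mathbb P(0\le T_i\le\tau)\le C\tau/\sqrt b$. The two input strings defining $E_\pm$ have i.i.d. Bernoulli$(1/2\mp\beta)$ entries. Monotonicity of $f$ and Pinsker's inequality, comparing each string with a uniform one, give
$$\mathbb P\big((E_+\cup E_-)^c\big)\le C\beta\sqrt m\le Cr\sqrt{m/b}.\tag{5}$$

**Step 2: On $E_+$, the secret is known.** In each block, look for a codeword $u$ with $T(u,Z_i)>\tau$. Unused codewords are independent of $Z$. By (4) and a union bound, the probability that any of them passes this test is at most $mqe^{-\tau}\le1/q$.

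If none passes and $E_+$ holds, the decoded shares recover $J$. For any decoder $\tilde J(Z)$, conditioning on $Z$ and the codebooks gives
$$\mathbb P\big(\tilde J=J,\ e^{-F(Z)}<q^{-1/3}\big)\le q^{-1/3}.$$
Therefore
$$\mathbb P\big(E_+,\ F(Z)>\tfrac13\log q\big)\le2q^{-1/3}.\tag{6}$$

**Step 3: On $E_-$, the secret is hidden.** Split the density of $Z_i$, given the codebooks and $s_i=s$, as $g^0_{i,s}+g^1_{i,s}$. The first part corresponds to $T_i<-\tau$ and the second to $T_i\ge-\tau$. By (4),
$$g^0_{i,s}(z)=\bar\varphi(z)\sum_{u\in\text{codebook }(i,s)}e^{T(u,z)}\mathbf 1\{T(u,z)<-\tau\}.$$
The sum has variance at most $e^{-\tau}$. The mean $\bar g=\mathbb Eg^0_{i,s}$ does not depend on $i$ or $s$, and $\mathbb E\|g^0_{i,s}-\bar g\|_{L^1}\le e^{-\tau/2}$.

Given the codebooks and $J=j$, the subprobability density of $Z$ on $E_-$ is
$$\nu_j(z)=\sum_{y:f(y)=0}\mathbb E_{s\mid J=j}\prod_ig^{y_i}_{i,s_i}(z_i).$$
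Replace every $g^0_{i,s_i}$ by $\bar g$. Each summand now involves only shares that reveal nothing about $J$. The resulting function $\nu$ therefore does not depend on $j$.

Codebooks are independent across blocks, and both $g^0_{i,s}+g^1_{i,s}$ and $\bar g+g^1_{i,s}$ have expected mass one. Replacing one block at a time gives
$$\mathbb E\|\nu_j-\nu\|_{L^1}\le me^{-\tau/2}\le1/q,\qquad \mathbb E\!\int\!\nu\le1.$$
At any $z$, at most $q^{2/3}$ indices have posterior probability above $q^{-2/3}$. Averaging over the $q$ values of $j$ yields
$$\mathbb P\big(E_-,\ F(Z)<\tfrac23\log q\big)\le q^{-1}+q^{-1/3}\le2q^{-1/3}.\tag{7}$$

**Step 4: A small rotation switches the two cases.** Let $W'$ be an independent copy of $W$. Put $W_t=W\cos t+W'\sin t$ and $\theta=\pi/(2k)$.

The values of $T_i$ under $W$ and $W'$ are sums of $b$ i.i.d. pairs with correlation $1/4$. By the central limit theorem, the probability that their signs differ tends to $\arccos(1/4)/\pi>0.4$. Choose $b_0$ so that it is at least $0.4$.

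The $k$ consecutive pairs in $W_0,W_\theta,\dots,W_{k\theta}$ have the same law. By a union bound, $T_i$ changes sign between $W$ and $W_\theta$ with probability at least $0.4/k$. This is the rotation argument of Kindler and O'Donnell (2012).

The pairs of signs are independent across blocks and have uniform marginals. Lemma B.2 shows that $f((\mathbf 1\{T_i>0\})_i)$ changes with probability at least $1/100$. This function equals one on $E_+$ and zero on $E_-$. Apply (5)–(7) to both $W$ and $W_\theta$, with $r_1$ large and $c_1$ small. We obtain
$$\mathbb P\big(|F(\mu+W_\theta)-F(\mu+W)|\ge\tfrac13\log q\big)\ge1/200.$$

The velocity $dW_t/dt$ is standard Gaussian and independent of $W_t$, of $(J,\mu)$ and of the codebooks. Hence
$$\frac{\log q}{600}\le\int_0^\theta\mathbb E\Big|\nabla F(\mu+W_t)^\top\frac{dW_t}{dt}\Big|\,dt\le\theta\,\mathbb E\|\nabla F(Z)\|.$$
Some realization of the codebooks attains this average bound. Equation (3) completes the proof. ∎

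### B.4. Lower Bound in Theorem 1(a)

Since $S(1,2)>0$, it suffices to consider large $d$. For a small constant $c_0$, set
$$B=\Big\lfloor\frac{c_0\sqrt d}{\log^4d}\Big\rfloor,\quad r_0=\min\{\lfloor\log_2M\rfloor,B\},\quad r=\max\{r_0,\lceil\log_2d\rceil\},\quad k=\lfloor\sqrt{B/r}\rfloor.$$
For large $d$ we have $r\le B$, so $k\ge1$. Lemma B.2 gives $m\le c_0\sqrt d/r$.

Take $b=2\lfloor d/(2m)\rfloor\ge d/(2m)$. Then $mb\le d$, $2^r>m$ and $r\sqrt{m/b}\le\sqrt2c_0$. Lemma B.3 applies and gives $S(d,2^r)\ge c\sqrt{rB}$. By Lemma B.1,
$$S(d,M)\ge\frac{S(d,2^r)}{\lceil r/r_0\rceil}\ge c\,r_0\sqrt{B/r}.$$
If $r_0=B$, the right side is $cB$. Otherwise it is at least $c\sqrt{BL/\log d}$. In both cases,
$$\mathfrak R(1,d,M)\ge S(d,M)\ge c\,\psi(d,M)/\log^4(ed).\tag{8}$$
∎

### B.5. Lower Bounds in Theorem 1(b) and (c)

Take a prior on $(J,\mathbb P^*)$. Let $\bar p$ be the posterior mean distribution given $\mathcal D$, and $\bar p_j$ the posterior mean given also $J=j$. Identify decisions with cost vectors in $[0,1]^d$. Let procedure $j$ return
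$$\tfrac12+\tfrac12\big(\mathbf 1_{A_j}-\bar p(A_j)\big),\qquad A_j=\{\bar p_j<\bar p\}.$$
Each candidate has posterior mean cost $1/2$. As in Lemma B.1,
$$\mathfrak R(n,d,M)\ge\tfrac14\,\mathbb E\|\bar p_J-\bar p\|_1.\tag{9}$$

**Part (b).** Kashin's theorem (1977) gives a subspace of $\mathbb R^d$ of dimension at least $d/2$ on which $\|v\|_1\ge c\sqrt d\,\|v\|$. Let $U$ have $d'=\lfloor d/4\rfloor$ orthonormal columns in this subspace, all orthogonal to $\mathbf 1$.

Fix a finitely supported prior on $(J,\mu)$ with $\mu\in\mathbb R^{d'}$. For large $n$, each $p_\mu=\mathbf 1/d+U\mu/\sqrt{dn}$ is a probability vector.

Under $p_\mu$, the statistic $Z_n=\sqrt{dn}\,U^\top\hat p$ converges in law to $N(\mu,I_{d'})$. By Taylor expansion, the log-likelihood ratio of any $p_{\mu'}$ against the uniform distribution is
$$\mu'^\top Z_n-\|\mu'\|^2/2+o_P(1).$$
The posterior means of $\mu$, with and without $J$, are bounded. They therefore converge jointly in law, and in expected distance, to their Gaussian counterparts. By (9),
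$$\liminf_n\sqrt n\,\mathfrak R(n,d,M)\ge c\,S(d',M).$$
Now apply (8).

**Part (c).** Use scenarios $(z,y)\in\{1,\dots,n(n+1)\}\times\mathbb F_2$. Draw public independent uniform vectors $v_0,v_1,\dots,v_{n(n+1)}\in\mathbb F_2^{n+1}$. For a hidden uniform vector $u$, let $z$ be uniform, $y=v_z^\top u$ and $J=v_0^\top u$.

Consider the sample and one fresh point. Their indices $z_1,\dots,z_{n+1}$ are distinct with probability at least $1/2$. Given this, $v_0,v_{z_1},\dots,v_{z_n}$ form a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>0.288$. With conditional probability $1/2$, the vector $v_{z_{n+1}}$ then lies outside the span of $v_{z_1},\dots,v_{z_n}$.

On these events, the fresh label is uniform given $(\mathcal D,z_{n+1})$ but is determined once $J$ is known. Thus $\mathbb E\|\bar p_J-\bar p\|_1\ge0.072$ for some choice of the public vectors. Equation (9) gives regret at least $0.018>1/60$. ∎

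## Appendix C. Proofs in Section 3

### C.1. Upper Bounds in Theorem 3

Let $\phi(z)=-\min_x\{\tilde a_0(x)+z^\top a(x)\}$ and $y(z)=-a(\hat x(z))$. Then $\phi$ is convex and 1-Lipschitz, and $y(z)\in\partial\phi(z)$.

Put $g(t)=\phi(\mu+tW)$ and $\Theta(t)=W^\top y(\mu+tW)$. Since $\Theta(t)\in\partial g(t)$, the function $\Theta$ is nondecreasing. The optimism $R(\hat x(Z))-\hat A_o$ equals $\Theta(1)$.

**Lemma C.1.** *For $\alpha\in(0,1/4]$, let $B_\alpha=\Theta(1+2\alpha)-\Theta(1-2\alpha)\ge0$. Then $\mathbb EB_\alpha\le16d\alpha$, and*
$$|\hat\Theta_\alpha-\Theta(1)|\le Y_\alpha/\sqrt\alpha+B_\alpha$$
*for a variable $Y_\alpha\ge0$ satisfying $\mathbb P(Y_\alpha>u)\le8e^{-u^2/50}$ for all $u>0$.*

*Proof.* Write $\mathbb E\Theta(t)$ as an integral against the density of $tW$ and differentiate. For $t\ge1/2$,
$$\frac{d}{dt}\mathbb E\Theta(t)=\frac1t\,\mathbb E\big[\Theta(t)(\|W\|^2-d-1)\big]\le2\sqrt{d(2d+1)}\le4d.$$
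This proves the first claim.

Let $s=\sqrt{1+\alpha}$. The vectors $\tilde W=(W+\sqrt\alpha G)/s$ and $\tilde G=(G-\sqrt\alpha W)/s$ are independent and standard Gaussian. Define $\tilde g,\tilde\Theta$ using $\tilde W$ in place of $W$. Direct substitution gives
$$\hat\Theta_\alpha=\tilde\Theta(s)+\zeta/\sqrt\alpha,\qquad \zeta=\tilde G^\top y(\mu+s\tilde W).$$
Given $\tilde W$, the variable $\zeta$ is centered Gaussian with variance at most one.

Let $\Gamma=\max_{t\in\{s-\alpha,s,s+\alpha\}}|\tilde g(t)-g(t)|$. Bounding subgradients by difference quotients gives
$$\Theta(s-\alpha)-2\Gamma/\alpha\le\tilde\Theta(s)\le\Theta(s+\alpha)+2\Gamma/\alpha.$$
The points $1$ and $s\pm\alpha$ lie in $[1-2\alpha,1+2\alpha]$. The claimed inequality thus holds with $Y_\alpha=|\zeta|+2\Gamma/\sqrt\alpha$.

For the tail, use the Maurey–Pisier inequality (Pisier 1986). If $\phi_0$ is $t$-Lipschitz, then for all real $\lambda$,
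$$\mathbb E\exp\{\lambda[\phi_0(W\cos\theta+G\sin\theta)-\phi_0(W)]\}\le e^{\lambda^2t^2\theta^2/2}.$$
Here $\theta=\arctan\sqrt\alpha\le\sqrt\alpha$ and $t\le2$. A union bound over $|\zeta|>u/5$ and the three events $|\tilde g(t)-g(t)|>2u\sqrt\alpha/5$ finishes the proof. ∎

**Part (a).** The lemma bounds the mean error by $C/\sqrt\alpha+16d\alpha$. Substitute $\alpha=d^{-2/3}/4$.

**Part (b).** We use the method of Lepski (1991). Let $I=1+\lceil\log_4d\rceil$, $\alpha_i=4^{-i}$ and $\kappa=C_0\sqrt{\log(ed)}$. Form the closed intervals with centers $\hat\Theta_{\alpha_i}$ and radii $2\kappa2^i$, for $1\le i\le I$. Find the smallest $i$ for which intervals $i,\dots,I$ intersect. Let $\hat\Theta$ be the midpoint of their intersection, and put $\hat A=\hat A_o+\hat\Theta$.

For $C_0$ large, the event
$$\Omega=\{\max_iY_{\alpha_i}\le\kappa,\ \|W\|\le\kappa\sqrt d\}$$
has probability at least $1-d^{-3}$. On $\Omega$, let $i^*$ be the smallest $i$ with $B_{\alpha_i}\le\kappa2^i$. It exists because $B_{\alpha_I}\le2\|W\|\le\kappa2^I$.

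Since $B_{\alpha_i}$ is nonincreasing in $i$, all intervals with $i\ge i^*$ contain $\Theta(1)$. Hence $|\hat\Theta-\Theta(1)|\le4\kappa2^{i^*}$. For $i\ge2$, Markov's inequality gives
$$\mathbb P(\Omega,\ i^*=i)\le16d\,8^{-(i-1)}/\kappa.$$
Summing over $i$ yields
$$\mathbb E\big[|\hat\Theta-\Theta(1)|^3\mathbf 1_\Omega\big]\le C\kappa^3+C\kappa^2Id\le Cd\log^2(ed).$$

The estimate always lies in interval $I$, so the error has $L^6$ norm at most $C\kappa\sqrt d$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $C\kappa^3$. ∎

### C.2. Proofs of Theorems 3(c) and 4

**Lemma C.2.** *For all large even $b$, there is a finite set $\mathcal C\subset\mathbb R^b$ with the following property. Let $\mu$ be uniform on $\mathcal C$, and let $\hat u$ be the codeword nearest to $Z=\mu+W$. With probability at least $c/\sqrt b$, the observation $Z$ satisfies*
$$\|\hat u\|\le2\sqrt b,\qquad \mathbb P(\mu=\hat u\mid Z)\ge\tfrac12,\qquad \mathbb P\big(\hat u^\top(\hat u-\mu)\ge b/4\mid Z\big)\ge c.\tag{10}$$

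*Proof.* Draw $N=2^{b/2}$ independent standard Gaussian codewords. Averaging over them, $Z\sim N(0,2I_b)$ and $\mu=Z/2+Y/\sqrt2$, where $Y$ is standard Gaussian and independent of $Z$. Split $Y$ into its component $Y_1$ along $Z$ and the remainder $Y_\perp$. Then
$$T(\mu,Z)=\tfrac18\|Z\|^2-\tfrac14\|Y_\perp\|^2+\frac{\|Z\|Y_1}{\sqrt8}-\tfrac14Y_1^2.$$

Call $z$ regular if $|\|z\|^2-2b|\le\sqrt b$. Regularity of $Z$ and the event $|\|Y_\perp\|^2-b|\le\sqrt b$ are independent, and each has probability at least $c$. On both events, as $Y_1$ ranges over $[-2,2]$, the value of $T$ increases with slope at most $\sqrt b$ and covers $[-0.4\sqrt b,0.4\sqrt b]$. Given a regular $Z$, the density of $T$ on this interval is therefore at least $c/\sqrt b$.

Consequently, with probability at least $c/\sqrt b$, the observation is regular and
$$T(\mu,Z)\in[10,11],\qquad \|\mu\|\le2\sqrt b,\qquad \mu^\top(\mu-Z/2)\ge0.4b.$$
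Here we used that the last two conditions fail with probability at most $Ce^{-cb}$.

Fix such a pair $(\mu,Z)$. The other codewords remain independent standard Gaussian vectors. Posterior weights are proportional to $e^{T(u,Z)}$. By (4) and Markov's inequality, the other codewords have total weight below $e^{10}$ with probability at least $1-e^{-10}$. In that case $\hat u=\mu$, with posterior mass at least $1/2$.

Next consider the total weight $X$ of the other codewords satisfying
$$T(u,Z)\le-\log b,\qquad \mu^\top(\mu-u)\ge b/4.$$
By (4), $\mathbb EX$ is $(N-1)/N$ times the probability of these conditions under $u\sim N(Z/2,I_b/2)$. The first condition has probability at least $c$ by the density bound. The second fails with probability at most $e^{-cb}$. Thus $\mathbb EX\ge c$, while (4) gives $\mathrm{Var}X\le1/b$.

Chebyshev's inequality shows that $X\ge\mathbb EX/2$ with probability tending to one. On the preceding event, the total weight of all codewords is at most $2e^{11}$, so (10) follows. Finally, fix a codebook that attains the average probability. ∎

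When (10) holds, the posterior law of $\mu^\top\hat u/(2\sqrt b)$ gives mass at least $c$ to each of two sets at distance at least $\sqrt b/8$. Every estimate of this quantity then errs by at least $\sqrt b/16$ with conditional probability at least $c$.

**Theorem 3(c).** Take $b=2\lfloor d/2\rfloor$ and $\mathcal X=\{u\in\mathcal C:\|u\|\le2\sqrt b\}$. Set
$$a(u)=-\frac{u}{2\sqrt b},\qquad a_0(u)=\tilde a_0(u)=\frac{\|u\|^2}{4\sqrt b}.$$
The optimizer returns the nearest point of $\mathcal X$, which is $\hat u$ when (10) holds. The prior average of the cubed error is therefore at least $cb^{-1/2}b^{3/2}\ge cd$.

**Theorem 4.** Take $b=2\lfloor d^{2/3}/2\rfloor$. Put independent copies of the prior on $\lfloor d/b\rfloor\ge c\sqrt b$ blocks. With probability at least $c$, some block satisfies (10).

Let $\mathcal X$ be the unit ball and $h(x;\xi)=\xi^\top x$. The procedure returns $\hat u/(2\sqrt b)$ on the first such block and zero elsewhere. If there is no such block, it returns zero. The posterior factorizes across blocks, so every estimator errs by at least $\sqrt b/16\ge cd^{1/3}$ with probability at least $c$.

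For bounded $d$, both lower bounds follow from a constant procedure with $\|a\|=1$, since evaluating it means estimating a normal mean with unit variance. ∎

## References

- Axelrod, B., Garg, S., Sharan, V., Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
- Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* arXiv:2201.04315.
- Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.*
- Benaloh, J., Leichter, J. (1990). Generalized secret sharing and monotone functions. *CRYPTO '88*.
- Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression. *JASA*.
- Dalalyan, A., Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.*
- Feldman, V., Kale, S., Majid, M., Talwar, K. (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
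- Feldman, V., Kale, S., Raman, V., Talwar, K., Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.
- Gastpar, M., Nachum, I., Shafer, J., Weinberger, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.
- Gupta, V., Huang, M., Rusmevichientong, P. (2024). Debiasing in-sample policy performance for small-data, large-scale optimization. *Oper. Res.* arXiv:2107.12438.
- Gupta, V., Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.*
- Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory*.
- Herbster, M., Warmuth, M. (1998). Tracking the best expert. *Machine Learning*.
- Ito, S., Yabe, A., Fujimaki, R. (2018). Unbiased objective estimation in predictive optimization. *ICML*.
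- Iyengar, G., Lam, H., Wang, T. (2023). Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.
- Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*.
- Kindler, G., O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *CCC*.
- Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Leung, G., Barron, A. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*.
- Mossel, E., O'Donnell, R. (2003). On the noise sensitivity of monotone functions. *Random Structures Algorithms*.
- Oliveira, N., Lei, J., Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Statist.*
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
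- Shamir, A. (1979). How to share a secret. *Commun. ACM*.
- Smith, J., Winkler, R. (2006). The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Sci.*
- Wyner, A. (1975). The wire-tap channel. *Bell Syst. Tech. J.*
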